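# Detection Boundaries for RMST-Based Contrast Tests in General Factorial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrast tests for the restricted mean survival time (RMST) in factorial designs have been justified for a fixed number of large groups. We determine what can be detected when the groups may be small and numerous, each with its own unknown survival curve and independent censoring. Suppose that every group has at least two members and that the probability of a censoring time reaching the horizon is at least a known $g\in(0,1)$. For every design and every hypothesis $\mathbf H\boldsymbol\mu=\mathbf 0$ with a contrast matrix $\mathbf H$, we find the minimax detection boundary up to constants depending only on $g$ and the error level. For a balanced design with a bounded number of factors, $n$ observations and groups of size $m$, the smallest detectable factorial effect with $d$ degrees of freedom has order
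$$\frac{d^{1/4}}{\sqrt n}+\frac1{m\min\{m,\log n\}}.$$
The second term is absent without censoring. It arises because groups with exactly equal RMSTs can imitate groups with unequal ones. The answer changes if censoring is confined to finitely many known visits and the probability of being at risk at the horizon is bounded below. In a two-treatment multicentre design with a sufficiently large fixed group size, the interaction is then testable at the uncensored rate, whereas the treatment main effect is not consistently testable.

*Keywords:* Factorial design; Jackknife; Minimax testing; Restricted mean survival time; Survival analysis.

## 1 Introduction

The RMST compares survival curves on the time scale and needs no proportional hazards assumption. Horiguchi and Uno [1] and Ditzhaus et al. [2] developed permutation tests for two samples. Munko et al. [3] treated arbitrary contrast hypotheses in factorial designs with Wald-type statistics, resampling and multiple tests. Zhai and Hu [4] recently studied simultaneous inference in multi-arm trials. An attraction of [2, 3] is that neither the survival curves nor the censoring distributions need to agree under the null hypothesis.

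These guarantees are asymptotic, with a fixed number of groups. Crossing factors, however, produces many small groups. Without censoring this is no fundamental obstacle [5, 6]: a linear hypothesis of rank $d$ can be tested at standardized distance $d^{1/4}$, as in the Gaussian model [7, 8]. Under censoring, the Kaplan–Meier estimator is biased [9–11], and the biases of different groups accumulate. This leaves open whether a different test could avoid the loss.

Our first aim is to answer this question for every design and every contrast matrix. When the censoring survival functions are bounded away from zero, we obtain matching upper and lower bounds on the detection boundary. For example, consider equality of all RMSTs in a balanced design with $k$ groups. It can be tested at the uncensored rate if and only if $k=O(n^{2/3}\log^{4/3}n)$.

Polynomial approximation and moment matching are established tools for estimating nonsmooth functionals [12–14], and we use both. The closest results known to us concern treatment effects with many covariate categories and no censoring. Zeng et al. [15] proved a lower bound for estimation, and Tan and Syrgkanis [16] report a matching upper bound. Their rate has the same form as ours in the balanced rank-one case. Lee and Weidner [17] use polynomial weights to bound effects in small cells.

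Lower bounds for estimation do not settle our problem, because their priors make the functional random. Under the hypothesis of equal RMSTs, it must be exactly constant. Our main construction produces such priors from the sign ambiguity of a square root in the Koziol–Green model [18].

Our second aim is to show that testing and estimation can indeed behave differently. When censoring occurs only at scheduled visits, some factorial hypotheses are testable at the uncensored rate with bounded group sizes. Which ones depends on the number of groups over which the effect is averaged.

Section 2.1 introduces the setup, and Section 2.2 constructs the test. Section 2.3 gives the detection boundary, and Section 2.4 treats scheduled visits. Multiple tests are considered in Section 3, and Section 4 contains a discussion. All proofs are in the supplement.

## 2 Statistical Inference

### 2.1 Factorial Survival Setup

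We use the sampling model of [3]. There are $k$ groups of sizes $n_i\ge2$, and $n=\sum_i n_i$. The positive survival and censoring times $T_{ij}$ and $C_{ij}$ are mutually independent, with survival functions $S_i$ and $G_i$. Ties are allowed. We observe $X_{ij}=\min\{T_{ij},C_{ij}\}$ and $\delta_{ij}=\mathbb 1\{T_{ij}\le C_{ij}\}$. For a fixed horizon $\tau$, the RMSTs are $\mu_i=\int_0^\tau S_i(t)\,dt$.

For $g,\eta\in(0,1)$, we consider the models
$$\mathcal G_g=\{(S,G):P(C\ge\tau)\ge g\},\qquad \mathcal X_\eta=\{(S,G):P(X\ge\tau)\ge\eta\}.$$
The second is a uniform version of the positivity condition in [3], and $\mathcal X_\eta\subset\mathcal G_\eta$. Each group may have any law in the model under consideration.

Let $\mathbf H$ satisfy $\mathbf H\mathbf 1_k=\mathbf 0$ and have rank $d\ge1$. We test $\mathcal H_0:\mathbf H\boldsymbol\mu=\mathbf 0$. With $\mathbf N=\operatorname{diag}(n_1,\dots,n_k)$, put
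$$\boldsymbol\Pi=\mathbf N^{-1/2}\mathbf H'(\mathbf H\mathbf N^{-1}\mathbf H')^+\mathbf H\mathbf N^{-1/2},\qquad \Delta(\boldsymbol\mu)=\|\boldsymbol\Pi\mathbf N^{1/2}\boldsymbol\mu\|.$$
The matrix $\boldsymbol\Pi$ is an orthogonal projection, and $\Delta(\boldsymbol\mu)^2$ is the minimum of $\sum_i n_i(\mu_i-\nu_i)^2$ subject to $\mathbf H\boldsymbol\nu=\mathbf 0$.

Fix $\alpha\in(0,1/2)$. The *detection boundary* $\Delta^*(\mathcal M)$ of a model $\mathcal M$ is the infimum of all $x>0$ for which some test, possibly randomized, has

- level at most $\alpha$ throughout $\mathcal H_0$, and
- power at least $1-\alpha$ whenever $\Delta(\boldsymbol\mu)\ge x$.

The design enters through the leverages $p_i=\Pi_{ii}$, which sum to $d$, and through
$$\lambda_i=\min\Big\{n_i,\ \log\frac{e\,d\,n_i}{p_i}\Big\},\qquad B(\boldsymbol\beta)=\max_{\mathbf s\in\{-1,1\}^k}\big\|\boldsymbol\Pi(s_1\beta_1,\dots,s_k\beta_k)'\big\|.$$
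Here $\lambda_i=n_i$ if $p_i=0$. The number $B(\boldsymbol\beta)$ is the largest effect that standardized biases bounded by $\beta_1,\dots,\beta_k$ can produce. Finally, let
$$R(\mathbf H)=d^{1/4}+B\Big(\big(n_i^{-1/2}\lambda_i^{-1}\big)_{i\le k}\Big).$$

**Example 1 (balanced factorial effects).** Let $n_i=m$ in a fully crossed design, and select $f\ge1$ factors with $a_1,\dots,a_f\ge2$ levels. Put $a=a_1\cdots a_f$ and $b=k/a$. Their main effect or interaction is tested with
$$\mathbf H=\mathbf P_{a_1}\otimes\dots\otimes\mathbf P_{a_f}\otimes(\mathbf 1_b'/b),$$
where $\mathbf P_j$ is the $j\times j$ centring matrix. Thus the effect is averaged over $b$ groups. Equality of all RMSTs is the case $f=b=1$.

We have $d=\prod_j(a_j-1)$, $p_i=d/k$ and $\lambda_i=\min\{m,\log(en)\}$. The root mean square effect is $\Delta(\boldsymbol\mu)/\sqrt n$. Kronecker products of sign vectors with sums $0$ or $1$ give
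$$(8/9)^{f/2}\sqrt k\le B(\mathbf 1_k)\le\sqrt k.\tag{1}$$

### 2.2 The Jackknifed Wald-Type Test Statistic

Consider one sample of size $m$. Let $\check S$ be the Kaplan–Meier estimator, set to zero from the largest observation onwards as in Efron [9]. Let $\bar\mu_j$ be the average of $\int_0^\tau\check S(t)\,dt$ over all subsamples of size $j$.

For an order $J\in\{1,\dots,m\}$, define weights $w_l$ and an estimator $\tilde\mu$ by
$$\sum_{l=1}^Jw_lz^l=z\,\frac{1-\mathsf T_J(2z-1)}{2J^2(1-z)},\qquad \tilde\mu=\sum_{l=1}^Jw_l\,\bar\mu_{l\lfloor m/J\rfloor},\tag{2}$$
where $\mathsf T_J$ is the Chebyshev polynomial. This is a generalized jackknife [19, 20] with Fejér-type weights. For $J=1$ it is the plug-in estimator.

**Proposition 1.** *In the model $\mathcal G_g$, with $C$ depending only on $g$,*
$$|\mathbb E\tilde\mu-\mu|\le\frac{2\tau}{gmJ},\qquad \operatorname{Var}\tilde\mu\le C\tau^2\Big(\frac1m+\frac{e^{15J}}{m^2}\Big).$$

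The proof shows that the bias of $\check S(t)$ is, up to sign, a completely monotone sequence in the sample size. Bias correction therefore reduces to polynomial approximation in one variable.

Take two disjoint subsamples of size $\lfloor n_i/2\rfloor$ from each group. Apply (2) to each with $J_i=\lceil\lambda_i/240\rceil$, and call the resulting vectors $\tilde{\boldsymbol\mu}^{(1)}$ and $\tilde{\boldsymbol\mu}^{(2)}$. The test statistic is
$$\widetilde W_n(\mathbf H)=(\mathbf H\tilde{\boldsymbol\mu}^{(1)})'(\mathbf H\mathbf N^{-1}\mathbf H')^+\mathbf H\tilde{\boldsymbol\mu}^{(2)}.$$

### 2.3 The Detection Boundary

The following theorem is our main result.

**Theorem 1.** *Let $g\in(0,1)$. There are $c,C,C'>0$, depending only on $\alpha$ and $g$, such that for all $k$, all $n_1,\dots,n_k\ge2$ and all nonzero contrast matrices $\mathbf H$,*
$$c\,\tau R(\mathbf H)\le\Delta^*(\mathcal G_g)\le C\,\tau R(\mathbf H).$$
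*The upper bound is attained by rejecting when $\widetilde W_n(\mathbf H)>C'\tau^2R(\mathbf H)^2$. The lower bound also holds for tests that need to keep the level only when $\mu_1=\dots=\mu_k$.*

Without censoring, the same proof gives a boundary of order $\tau d^{1/4}$. The second term of $R(\mathbf H)$ is thus the cost of unknown group-specific censoring. For Example 1 with fixed $f$,
$$\frac{\Delta^*(\mathcal G_g)}{\tau\sqrt n}\asymp\frac{d^{1/4}}{\sqrt n}+\frac1{m\min\{m,\log n\}}.$$
This yields the following thresholds.

| Hypothesis | The uncensored rate is attainable if and only if |
|---|---|
| Effect with bounded $d$ | $k=O(n^{1/2}\log n)$ |
| Equal RMSTs, or no highest-order interaction | $k=O(n^{2/3}\log^{4/3}n)$ |

For fixed $m$, effects below a constant multiple of $\tau/m^2$ cannot be detected uniformly, however many groups are observed.

The lower bound rests on the next proposition. For a prior $\pi$, let $\pi^{(m)}$ be the law of $m$ observations from one group whose pair $(S,G)$ is drawn from $\pi$.

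**Proposition 2.**

*(i) For $g\in(0,1)$, there is $c>0$ such that for all $1\le J\le m$ there are finitely supported priors $\pi_0,\pi_1$ on $\mathcal G_g$ with the following properties.*

- *Under $\pi_0$, the RMST equals $3\tau/8$.*
- *Under $\pi_1$, it equals $3\tau/8+c\tau/(mJ)$ with probability at least $1/2$, and $3\tau/8$ otherwise.*
- *The total variation distance between $\pi_0^{(m)}$ and $\pi_1^{(m)}$ is at most $2^{-J}$, and it is zero if $J=m$.*

*(ii) For $\eta\in(0,1)$, there are $\mu_0,c>0$ and $K\ge2$ such that for every $m$ there are finitely supported priors on $\mathcal X_\eta$ with $\pi_0^{(m)}=\pi_1^{(m)}$ and the following properties. Under $\pi_0$, the RMST equals $\mu_0$. Under $\pi_1$, it is at least $\mu_0+c\tau$ with probability $K^{-m}/2$, and equals $\mu_0$ otherwise.*

Under the stronger positivity condition, the cost of censoring is exponentially small in the group sizes, but it does not vanish.

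**Theorem 2.** *Let $\eta\in(0,1)$. There are $c,C>0$, depending only on $\alpha$ and $\eta$, such that for all designs and contrast matrices as in Theorem 1,*
$$c\Big[d^{1/4}+B\big((e^{-Cn_i})_{i\le k}\big)\Big]\le\frac{\Delta^*(\mathcal X_\eta)}{\tau}\le C\Big[d^{1/4}+B\big((e^{-cn_i})_{i\le k}\big)\Big].$$

In Example 1 with fixed $f$, the uncensored rate is therefore attainable when $m$ exceeds a large multiple of $\log k$. When $m$ is below a small multiple of $\log k$, every test misses that rate by a power of $k$.

### 2.4 Censoring at Scheduled Visits

Follow-up often ends only at a few prespecified times. Let $\mathcal X_{\eta,r}$ consist of the laws in $\mathcal X_\eta$ under which censoring before $\tau$ occurs only at $r\ge1$ known times $0<c_1<\dots<c_r<\tau$. The survival times need not be discrete.

**Theorem 3.** *Consider a balanced factorial effect as in Example 1.*

*(i) If $m\ge2r+2$, then*
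$$c\,\tau d^{1/4}\le\Delta^*(\mathcal X_{\eta,r})\le C^{\,b}\,\tau d^{1/4},$$
*where $c,C>0$ depend only on $\alpha,\eta,r,f$.*

*(ii) For every $m\ge2$, there are $c,C>0$, depending only on $\alpha,\eta,f,m$ and $c_1/\tau$, such that*
$$\Delta^*(\mathcal X_{\eta,r})\ge c\,\tau\sqrt n\qquad\text{whenever }b\ge C\log a.$$

Fix $m\ge2r+2$. The smallest detectable root mean square effect tends to zero if $a\to\infty$ and $b$ stays below a small multiple of $\log a$. It is bounded away from zero if $b$ exceeds a large multiple of $\log a$.

For two treatments in many centres, the interaction has $b=1$ and the centre effect has $b=2$. Both are testable at the uncensored rate. The treatment effect has $a=2$ and large $b$, so no test is uniformly consistent against sufficiently small fixed treatment effects.

The test in (i) clears the denominators of the Kaplan–Meier formula, in the spirit of the cross products of Mantel and Haenszel [21]. This is affordable when each defining constraint involves few groups.

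## 3 Multiple Tests

As in [3], let $\mathbf H=[\mathbf H_1',\dots,\mathbf H_L']'$ have nonzero blocks, with local hypotheses $\mathcal H_{0,\ell}:\mathbf H_\ell\boldsymbol\mu=\mathbf 0$. Let $\Delta_\ell$ be the distance belonging to $\mathbf H_\ell$. For fixed $L$, the local boundaries can be attained simultaneously, and requiring only weak error control does not improve their order.

**Corollary 1.** *Consider the model $\mathcal G_g$.*

*(i) There is a procedure with strong family-wise error control at level $\alpha$ that, with probability at least $1-\alpha$, rejects every $\mathcal H_{0,\ell}$ with $\Delta_\ell(\boldsymbol\mu)\ge C\tau R(\mathbf H_\ell)$. Here $C$ depends only on $\alpha,g,L$.*

*(ii) Suppose a procedure has family-wise error at most $\alpha$ whenever all RMSTs are equal. For each $\ell$, there is a configuration with $\Delta_\ell(\boldsymbol\mu)\ge c\tau R(\mathbf H_\ell)$ under which it retains $\mathcal H_{0,\ell}$ with probability greater than $\alpha$. Here $c>0$ depends only on $\alpha,g$.*

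## 4 Discussion

We have determined the order of the detection boundary for every homogeneous RMST contrast hypothesis, under group-specific censoring with $P(C\ge\tau)\ge g$. The lower bound applies to all tests, so no permutation or bootstrap calibration can remove it. Information about the censoring mechanism can help, and Theorem 3 shows that the benefit depends on the hypothesis.

The results concern worst-case orders. The test of Theorem 1 requires a known $g$ and uses a conservative critical value. The constant $240$ is chosen for the proof and gives $J_i=1$ at realistic sample sizes, so we make no claim about small-sample performance. The exponents in Theorem 2 and the two multiples of $\log a$ following Theorem 3 do not match. Their sharp values, and a studentized version of the test, remain open.

---

# Supplementary Material

## A Proofs

We rescale time so that $\tau=1$. The constants $c,C$ may change from line to line, with the dependence stated in the respective result.

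### A.1 Proof of Proposition 1

Consider a sample of size $j$, with ordinary Kaplan–Meier estimator $\hat S$, at-risk process $Y$ and largest observation $X^*$. A subscript $-$ denotes left limits. For $s<1$, we have $y(s):=P(X\ge s)\ge gS_-(s)$. Let $A$ be the cumulative hazard and $M$ the counting process martingale. Its predictable variation is $\int Y(S/S_-)\,dA$.

If $S(t)=0$, then $\check S(t)=0$ almost surely, so such $t$ contribute no error. Let $t<1$ and $S(t)>0$. Gill's identity [10, Section 3.2] states that
$$Z(t):=\frac{\hat S(t\wedge X^*)}{S(t\wedge X^*)}=1-\int_{[0,t]}\frac{\hat S_-\mathbb 1\{Y>0\}}{SY}\,dM.\tag{A.1}$$
We have $\mathbb EZ(t)=1$, $0\le S(t)Z(t)\le1$ and $\check S(t)=S(t)Z(t)\mathbb 1\{X^*>t\}$. Hence
$$0\le f_j:=S(t)-\mathbb E\check S(t)\le P(X\le t)^j.\tag{A.2}$$
For an empty sample, set $\check S=0$, so that $f_0=S(t)$. Since $\int_{[0,t]}dA/S=1/S(t)-1$,
$$S(t)^2\int_{[0,t]}\frac{dA}{SS_-}\le S(t)\int_{[0,t]}\frac{dA}S\le1.\tag{A.3}$$
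The same holds with $S_-(t)$ and $[0,t)$.

**Lemma 1.** *There is a measure $\nu_t$ on $[P(X>t),1]$, of mass $S(t)$, such that $f_j=\int(1-x)^j\,d\nu_t(x)$ for all $j\ge0$.*

*Proof.* Fix a sample of size $m$ and delete each observation independently with probability $u$. We claim that the expected value of $\check S(t)$ for the remaining observations has the form
$$\sum_{a=1}^m\kappa_a(1-u^a)\qquad\text{with }\kappa_a\ge0\text{ not depending on }u.\tag{A.4}$$

List the observations in decreasing order, with censored ones first at ties. Suppose that exactly the first $i_0$ exceed $t$. The claim is trivial for $i_0=0$, so let $i_0\ge1$. Attach independent uniform variables $V_i$ and retain observation $i$ if $V_i>u$. Call $i$ a record if $V_i>V_l$ for all $l<i$.

Let $E_i$ be the event that $\max_{l\le i_0}V_l>u$ and that no uncensored index in $\{i_0+1,\dots,i\}$ is a record. Given the retained set, the record indicators of its members are independent, and the $l$th has mean $1/l$. By the product-limit formula, the conditional probability of $E_m$ is therefore the value of $\check S(t)$ for the retained set.

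For $v\in[u,1]$, put $F_i(v)=P(E_i,\ \max_{l\le i}V_l\le v)$. Then $F_{i_0}(v)=v^{i_0}-u^{i_0}$. For $i>i_0$,
$$F_i(v)=vF_{i-1}(v)\ \text{ if }i\text{ is censored},\qquad F_i(v)=\int_u^vw\,dF_{i-1}(w)\ \text{ otherwise}.$$
Let $e_{i,a}(v)=v^i-u^av^{i-a}$. For $1\le a<i$, we have $v\,e_{i-1,a}(v)=e_{i,a}(v)$ and
$$\int_u^vw\,de_{i-1,a}(w)=\Big(1-\frac1{i-a}\Big)e_{i,a}(v)+\Big(\frac1{i-a}-\frac1i\Big)e_{i,i}(v).$$
All coefficients are nonnegative. Induction and evaluation of $F_m(1)$ prove (A.4).

Taking expectations over the sample gives
$$\sum_{j=0}^m\binom mj(1-u)^ju^{m-j}f_j=S(t)-\sum_{a=1}^m(1-u^a)\,\mathbb E\kappa_a.$$
The coefficient of $u^a$ shows that $\sum_l(-1)^l\binom alf_{m-a+l}\ge0$ for $1\le a\le m$. For $a=0$ this is (A.2). Since $m$ is arbitrary, $(f_j)$ is completely monotone. By Hausdorff's theorem [22, VII.3], it is the moment sequence of a measure on $[0,1]$, which we write in the variable $1-x$. The upper bound in (A.2) gives the support. ∎

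Next, define
$$\bar\phi(t)=-S(t)\int_{[0,t]}\frac{dM}{jSG_-}.$$
This is an average of $j$ independent centred variables. Its counting part and its compensator part both lie in $[0,1/g]$. Together with (A.3), this gives
$$|\bar\phi(t)|\le1/g,\qquad \mathbb E\bar\phi(t)^2\le S(t)/(gj).\tag{A.5}$$

**Lemma 2.** *We have $\mathbb E\big(\check S(t)-S(t)-\bar\phi(t)\big)^2\le Cj^{-4/3}$.*

*Proof.* Let $\varepsilon=j^{-2/3}$, and first assume $S_-(t)\ge\varepsilon$. Let $I(s)$ indicate that $Y(u)\ge jy(u)/2$ for all $u\le s$. This process is predictable. Since $Y/y$ is a martingale, Doob's inequality and the binomial Chernoff bound give
$$P(I(t)=0)\le e^{-jy(t)/8}\le e^{-gj^{1/3}/8}.$$

By (A.2), $\mathbb E[I\hat S_-]\le S_-$, so $\mathbb E[I\hat S_-^2/Y]\le2/(gj)$. From (A.1) and (A.3) we obtain, for $s\le t$,
$$\mathbb E\big[I(s)(\hat S_-(s)-S_-(s))^2\big]\le\frac2{gj}.$$
Since $\operatorname{Var}(Y/(jy))\le1/(jy)$, it follows that
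$$\mathbb E\Big[I\Big(\hat S_--\frac{S_-Y}{jy}\Big)^2\Big]\le\frac6{gj}.$$

On $\{I(t)=1\}$,
$$\hat S(t)-S(t)-\bar\phi(t)=-S(t)\int_{[0,t]}I\Big(\hat S_--\frac{S_-Y}{jy}\Big)\frac{dM}{SY}.$$
Using $I/Y\le2/(gj\varepsilon)$ and (A.3), the right side has second moment at most $12/(g^2j^2\varepsilon)$. The left side is always bounded by $1+1/g$. Therefore
$$\mathbb E\big(\hat S(t)-S(t)-\bar\phi(t)\big)^2\le Cj^{-4/3}.\tag{A.6}$$
If $S(t)\ge\varepsilon$, then $P(\hat S(t)\ne\check S(t))\le e^{-gj\varepsilon}$, and the lemma follows.

If $0<S(t)<\varepsilon$, let $t_0=\inf\{s:S(s)<\varepsilon\}\le t$. Then $S_-(t_0)\ge\varepsilon\ge S(t_0)>0$. By (A.5) and (A.6) at $t_0$,
$$\mathbb E\check S(t)^2\le\mathbb E\hat S(t_0)^2\le C(\varepsilon^2+\varepsilon/j+j^{-4/3})\le Cj^{-4/3}.$$
The same bound holds for $S(t)^2$ and $\mathbb E\bar\phi(t)^2$. ∎

**Proof of Proposition 1.** Let $Q$ be the polynomial in (2) and $h=\lfloor m/J\rfloor\ge m/(2J)$. Since $\mathsf T_J'(1)=J^2$, we have $\sum_lw_l=Q(1)=1$. Lemma 1 gives
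$$\mu-\mathbb E\tilde\mu=\int_0^1\!\!\int Q\big((1-x)^h\big)\,d\nu_t(x)\,dt.$$
For $z=(1-x)^h>0$, we have $hx\le-\log z\le(1-z)/z$. Hence $0\le xQ(z)\le1/(hJ^2)$, which also holds for $z=0$. The measure $\nu_t$ has mass $S(t)$ and is supported on $\{x\ge gS(t)\}$. The bias is thus at most $1/(ghJ^2)\le2/(gmJ)$.

All zeros of $Q$ lie in $[0,1]$, so $\sum_l|w_l|=|Q(-1)|\le6^J$. Averaging $\bar\phi$ over all subsamples of any given size returns its full-sample value. Lemma 2, (A.5) and Minkowski's inequality now give
$$(\operatorname{Var}\tilde\mu)^{1/2}\le(gm)^{-1/2}+C\,6^Jh^{-2/3}\le Cm^{-1/2}\big(1+12^Jm^{-1/6}\big).$$
Finally, $144^Jm^{-1/3}\le1+144^{3J}/m\le1+e^{15J}/m$. ∎

### A.2 Proof of Proposition 2

We use two classical inequalities [23]. Suppose a polynomial $p$ has degree at most $j$ and $|p|\le1$ on $[-1,1]$.

- Chebyshev's inequality states that $|p(x)|\le|\mathsf T_j(x)|$ for real $|x|\ge1$.
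- The Markov brothers' inequality states that $|p^{(l)}|\le\mathsf T_j^{(l)}(1)\le j^{2l}/(2l-1)!!$ on $[-1,1]$.

Put $\theta=(1+g)/2$, $s_0=(1-g)/2$, $K=6(16/s_0)^2$ and $N=24J^2$. Define
$$\mathcal N=\Big\{(v_1^2,\dots,v_N^2):\ 1>v_1>\dots>v_N>g,\ \ \frac1N\sum_lv_l=\theta\Big\}.$$
This will be a level set of the RMST. Although it is only a hypersurface, it controls polynomials at points far away from it.

**Lemma 3.** *Let $\varphi$ be a polynomial on $\mathbb R^N$ of degree at most $j\le J$.*

*(i) For $z\in[0,1]$, we have $|\varphi(z\mathbf 1_N)|\le K^j\sup_{\mathcal N}|\varphi|$.*

*(ii) If $\varphi$ vanishes on $\mathcal N$, then $\varphi=0$.*

*Proof.* (i) We may assume $j\ge1$ and $|\varphi|\le1$ on $\mathcal N$, hence on its closure. For $p\in\{0,1/N,\dots,1/4\}$, let $\mathbf v(s)$ have its first $(1-p)N$ coordinates equal to $\theta+sp$ and the others equal to $\theta-s(1-p)$. For $s\in[0,s_0]$, the coordinatewise square $\mathbf v(s)^2$ lies in the closure of $\mathcal N$.

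The function $s\mapsto\varphi(\mathbf v(s)^2)$ is a polynomial of degree at most $2j$. By Chebyshev's inequality, it is bounded by $(16/s_0)^{2j}$ on $[0,4]$.

At $s=2\theta/(1-2p)\le4$, the two coordinate values are $\pm\theta/(1-2p)$, so their squares coincide. The univariate polynomial $\psi(z)=\varphi(z\mathbf 1_N)$ therefore satisfies
$$|\psi(z_p)|\le(16/s_0)^{2j},\qquad z_p=\theta^2/(1-2p)^2.$$

Every point of $[\theta^2,4\theta^2]$ is within $16\theta^2/N$ of some $z_p$. On this interval, Markov's inequality gives $\sup|\psi'|\le2j^2\sup|\psi|/(3\theta^2)$. Since $32j^2/(3N)<1/2$, we obtain $\sup|\psi|\le2(16/s_0)^{2j}$ there. Extending this bound to $[0,4\theta^2]\supset[0,1]$ costs a factor of at most $\mathsf T_j(5/3)\le3^j$.

(ii) The polynomial $\varphi(\mathbf v^2)$ vanishes on a relatively open part of the hyperplane $\sum_lv_l=N\theta$, hence on all of it. It is even in each coordinate, so it vanishes on the $2^N$ distinct hyperplanes $\sum_l\pm v_l=N\theta$. Its degree is at most $2J<2^N$, so it is zero. ∎

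**Proof of Proposition 2(i).**

*The family.* Let $w=J/(40m)$ and $0<\omega<1/(2N)$. For $\mathbf y=(y_0,\dots,y_N)$ with $w\ge y_0\ge\dots\ge y_N\ge g^2y_0>0$, let $P_{\mathbf y}$ be the following law of $(X,\delta)$.

- Events occur at time $1/4$ with mass $1/2+2\theta y_0$, and at time $1/2$ with mass $1/2-(1+2\theta)y_0$.
- For $l=1,\dots,N$, events and censorings each have mass $(y_{l-1}-y_l)/2$, spread uniformly over the interval of length $\omega$ starting at $1/2+(l-1)/(2N)$.
- The remaining mass $y_N$ is an event at time $1$.

The map $\mathbf y\mapsto P_{\mathbf y}$ is affine. On $(1/2,1)$, the event and censoring hazards agree, so
$$S(t)=\sqrt{y_0P(X>t)},\qquad G(t)=\sqrt{P(X>t)/y_0}.$$
Thus $P_{\mathbf y}$ arises from a pair in $\mathcal G_g$. Its RMST is continuous in $\mathbf y$ and satisfies, uniformly in $\mathbf y$,
$$\mu_\omega(\mathbf y)=\frac38+\frac12\Big(\frac{\sqrt{y_0}}N\sum_{l=1}^N\sqrt{y_l}-\theta y_0\Big)+O(N\omega).\tag{A.7}$$
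The bracket vanishes on $\mathcal C=\{x(1,\mathbf z):0<x\le w,\ \mathbf z\in\mathcal N\}$.

*A polynomial inequality.* Let $\psi$ have degree at most $J$ on $\mathbb R^{N+1}$, and put $\|\psi\|=\sup_{\mathcal C}|\psi|$. Write $\psi(x(1,\mathbf z))=\sum_jx^j\varphi_j(\mathbf z)$, where $\varphi_j$ has degree at most $j$. The Markov brothers' inequality in $x\in[0,w]$ gives
$$\sup_{\mathcal N}|\varphi_j|\le\frac{(4J^2/w)^j}{(2j)!}\,\|\psi\|.$$
By Lemma 3(ii), $\|\cdot\|$ is a norm. Let $x^*=w/(4KJ^2)$ and $\mathbf y^*=x^*\mathbf 1_{N+1}$. Lemma 3(i) gives
$$|\psi(\mathbf y^*)|\le\sum_j\frac{\|\psi\|}{(2j)!}\le\cosh(1)\,\|\psi\|.\tag{A.8}$$
At $\mathbf y^*$, the short intervals carry no mass. Hence, for every $\omega$,
$$\mu_\omega(\mathbf y^*)=\frac38+\frac{(1-\theta)x^*}2=\frac38+\frac{1-g}{640K\,mJ}.$$

*Exact equality of the RMSTs.* The space of polynomials is finite-dimensional. By compactness of its unit sphere, there is a finite set $F\subset\mathcal C$ with $\max_F|\psi|\ge0.9\|\psi\|$ for all $\psi$. Every sufficiently small perturbation $F'$ of $F$ then satisfies $\max_{F'}|\psi|\ge0.8\|\psi\|$ for all $\psi$.

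Points of $F$ satisfy $y_{N-1}>y_N>g^2y_0$, and the bracket in (A.7) is strictly increasing in $y_N$. For small enough $\omega$, the intermediate value theorem therefore gives such a set $F'$ of admissible points on which $\mu_\omega=3/8$ exactly. Fix this $\omega$. By (A.8), $|\psi(\mathbf y^*)|\le2\max_{F'}|\psi|$.

*The priors.* The Hahn–Banach theorem gives a signed measure $\sigma=\sigma^+-\sigma^-$ on $F'$, of total variation norm at most $2$, with $\psi(\mathbf y^*)=\int\psi\,d\sigma$ for all $\psi$ of degree at most $J$. In particular, $\sigma(F')=1$. Put
$$\pi_0=\frac{\sigma^+}{\sigma^+(F')},\qquad\pi_1=\frac{\delta_{\mathbf y^*}+\sigma^-}{\sigma^+(F')}.$$
These probability measures have equal moments up to degree $J$, and their RMSTs are as claimed.

*The distance.* Write $P_{\mathbf y}=P_{\mathbf 0}+Q_{\mathbf y}$. The signed measure $Q_{\mathbf y}$ is linear in $\mathbf y$ and has total variation norm at most $6w$. In the expansion of $P_{\mathbf y}^{\otimes m}$, terms with at most $J$ factors $Q_{\mathbf y}$ have the same integral under both priors. The distance is therefore zero if $J=m$. Otherwise it is at most
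$$\sum_{j>J}\binom mj(6w)^j\le\sum_{j>J}\Big(\frac{6e}{40}\Big)^j\le2^{-J}.\qquad∎$$

**Proof of Proposition 2(ii).** Take $g=\sqrt\eta$ and $J=m$. Use the same family with $y_0=1$ and without the events at $1/4$ and $1/2$. Then $P(X\ge1)=y_N\ge\eta$, and
$$\mu_\omega(\mathbf y)=\frac12+\frac1{2N}\sum_{l=1}^N\sqrt{y_l}+O(N\omega),$$
with a nonnegative error term. Put $\mu_0=(1+\theta)/2$ and $\mathbf y^*=((1+\theta)/2)^2\mathbf 1_N$. Then $\mu_\omega(\mathbf y^*)\ge\mu_0+(1-\theta)/4$.

Repeat the perturbation and Hahn–Banach steps with $\mathcal N$ in place of $\mathcal C$ and Lemma 3 in place of (A.8). The resulting $\sigma$ has norm at most $2K^m$. The priors have equal moments up to degree $m$, so $\pi_0^{(m)}=\pi_1^{(m)}$, and $\pi_1(\{\mathbf y^*\})\ge K^{-m}/2$. Mixing $\pi_1$ with $\pi_0$ makes this probability exactly $K^{-m}/2$. ∎

### A.3 Proofs of Theorems 1 and 2

Let $\|\cdot\|_F$ denote the Frobenius norm. For $\boldsymbol\beta\ge\mathbf 0$, exchanging two maxima gives
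$$B(\boldsymbol\beta)=\max_{\|\mathbf u\|=1}\sum_i\beta_i|(\boldsymbol\Pi\mathbf u)_i|.\tag{A.9}$$
In particular, $\|\boldsymbol\Pi\mathbf x\|\le B(\boldsymbol\beta)$ whenever $|x_i|\le\beta_i$ for all $i$.

**Lemma 4.** *Let $\mathbf Z^{(1)},\mathbf Z^{(2)}$ be independent, each with mean $\boldsymbol\zeta$ and covariance matrix $\boldsymbol\Gamma$, where $\|\boldsymbol\Gamma\|_F\le\rho^2$. The event*
$$\langle\mathbf Z^{(1)},\mathbf Z^{(2)}\rangle>\big(1+\sqrt{3/\alpha}\big)\rho^2$$
*has probability at most $\alpha$ if $\|\boldsymbol\zeta\|\le\rho$. It has probability at least $1-\alpha$ if $\|\boldsymbol\zeta\|\ge C_\alpha\rho$.*

*Proof.* The inner product has mean $\|\boldsymbol\zeta\|^2$ and variance $\|\boldsymbol\Gamma\|_F^2+2\boldsymbol\zeta'\boldsymbol\Gamma\boldsymbol\zeta\le\rho^4+2\rho^2\|\boldsymbol\zeta\|^2$. Both claims follow from the second-moment tail bound. ∎

**Upper bound in Theorem 1.** Write $\beta_i=n_i^{-1/2}\lambda_i^{-1}$, $B=B(\boldsymbol\beta)$, $R=R(\mathbf H)$ and $q_i=dn_i/p_i$. Put $\mathbf Z^{(s)}=\boldsymbol\Pi\mathbf N^{1/2}\tilde{\boldsymbol\mu}^{(s)}$ for $s=1,2$. Their inner product is $\widetilde W_n(\mathbf H)$. Proposition 1 and (A.9) give
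$$\big|\|\boldsymbol\zeta\|-\Delta(\boldsymbol\mu)\big|\le CB.$$
By Lemma 4, it suffices to prove $\|\boldsymbol\Gamma\|_F\le CR^2$.

Let $\mathbf a_i$ be the $i$th column of $\boldsymbol\Pi$ divided by $\sqrt{n_i}$, so that $\|\mathbf a_i\|^2=d/q_i$. Define
$$A_j=\{i:2^j\le q_i<2^{j+1}\},\qquad\mathbf M_j=\sum_{i\in A_j}\mathbf a_i\mathbf a_i'.$$
Since $q_i\ge2d$, a nonempty $A_j$ has $j\ge1$ and $d\le2^j$. Our choice of $J_i$ gives $e^{15J_i}\le Cq_i^{1/16}$. Proposition 1 therefore yields
$$\boldsymbol\Gamma\preceq C\Big(\boldsymbol\Pi+\sum_j2^{j/16}\mathbf M_j\Big).$$

On $A_j$, we have $\lambda_i\le3j$. By (A.9), every unit vector $\mathbf u$ satisfies
$$\mathbf u'\mathbf M_j\mathbf u\le\max_{i\in A_j}\|\mathbf a_i\|\sum_{i\in A_j}|\mathbf a_i'\mathbf u|\le(d2^{-j})^{1/2}\,3jB.$$
Averaging over random signs in the definition of $B$ gives $\operatorname{tr}\mathbf M_j\le(3jB)^2$. The squared Frobenius norm is at most the operator norm times the trace, so
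$$\|\mathbf M_j\|_F^2\le(3jB)^3d^{1/2}2^{-j/2}\le(3j)^3\,2^{-j/4}B^3d^{1/4}\le(3j)^3\,2^{-j/4}R^4.$$
The Frobenius norm is monotone on positive semidefinite matrices. Hence
$$\|\boldsymbol\Gamma\|_F\le C\Big(\sqrt d+R^2\sum_{j\ge1}j^{3/2}2^{-j/16}\Big)\le CR^2.$$

**Upper bound in Theorem 2.** Use $J_i=1$. Then $\boldsymbol\Gamma\preceq C\boldsymbol\Pi$. By (A.2), the bias of $\sqrt{n_i}\,\tilde\mu_i^{(s)}$ is at most $\sqrt{n_i}(1-\eta)^{n_i/3}\le Ce^{-cn_i}$. Lemma 4 gives the bound. Without censoring the bias is zero, and the bound becomes $Cd^{1/4}$.

**Lower bounds.** Let $\varepsilon_0=(1-2\alpha)/3$. Suppose that one prior is supported on $\mathcal H_0$, and that a second gives $\Delta(\boldsymbol\mu)\ge x$ probability at least $1-\varepsilon_0$. If their data laws are within $\varepsilon_0$ in total variation, then $\Delta^*\ge x$. Indeed, a successful test would otherwise give $1-\alpha-\varepsilon_0\le\alpha+\varepsilon_0$.

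*The term $d^{1/4}$.* We use the classical second-moment argument [7, 8]. For Theorem 1, set $\eta=1/2$ in this step. Let there be no censoring before time $1$, and let $T_{ij}\in\{1/2,1\}$ with
$$P(T_{ij}=1)=\vartheta+h_i/\sqrt{n_i},\qquad\vartheta=(1+\eta)/2.$$
The null configuration is $\mathbf h=\mathbf 0$.

For the second prior, take $\mathbf h\sim\mathcal N_k(\mathbf 0,\varepsilon^2d^{-1/2}\boldsymbol\Pi)$ and condition on $E=\{\max_i|h_i|\le(1-\eta)/2\}$. Fourth moments give $P(E^c)\le C\varepsilon^4\sum_ip_i^2/d\le C\varepsilon^4$. With independent unconditioned copies $\mathbf h,\tilde{\mathbf h}$, the likelihood ratio has second moment at most
$$P(E)^{-2}\,\mathbb E\exp\Big(\frac{\mathbf h'\tilde{\mathbf h}}{\vartheta(1-\vartheta)}\Big)=P(E)^{-2}\Big(1-\frac{\varepsilon^4}{d\,\vartheta^2(1-\vartheta)^2}\Big)^{-d/2}.$$
This tends to $1$ as $\varepsilon\to0$, uniformly in the design. Before conditioning, $\Delta(\boldsymbol\mu)^2=\|\mathbf h\|^2/4$ is distributed as $\varepsilon^2\chi_d^2/(4\sqrt d)$. Also, $P(\chi_d^2\ge\varepsilon d)\to1$ uniformly in $d$. A small fixed $\varepsilon$ therefore gives
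$$\Delta^*\ge c\,d^{1/4}.\tag{A.10}$$

*The censoring term in Theorem 1.* By (A.9), there is a unit vector $\mathbf u$ in the range of $\boldsymbol\Pi$ such that $A=\{i:u_i>0\}$ satisfies $\sum_{i\in A}\beta_iu_i\ge B/2$.

Choose $\kappa\ge2$ with $2^{-\kappa}\le\varepsilon_0$. In group $i$, apply Proposition 2(i) with $m=n_i$ and
$$J=\min\{n_i,\lceil\kappa\log(eq_i)\rceil\}\le(\kappa+1)\lambda_i.$$
The first prior uses $\pi_0$ independently in every group, so all RMSTs are equal. The second uses $\pi_1$ instead for $i\in A$. The distance between the data laws is at most $2^{-\kappa}\sum_i1/q_i\le\varepsilon_0$.

Put $h_i=\sqrt{n_i}(\mu_i-3/8)$. Since $\mathbf H\mathbf 1_k=\mathbf 0$,
$$\Delta(\boldsymbol\mu)=\|\boldsymbol\Pi\mathbf h\|\ge\mathbf u'\mathbf h.$$
Under the second prior, the $h_i$ are independent with variance at most $1$. Thus $\mathbf u'\mathbf h$ has mean at least $cB$ and variance at most $1$. It follows that $\Delta^*\ge cB-\varepsilon_0^{-1/2}$. By (A.10), $\Delta^*$ is also bounded below by a positive constant, so $\Delta^*\ge c(d^{1/4}+B)$. In both constructions, all RMSTs are equal under the null prior. This proves Theorem 1.

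*The censoring term in Theorem 2.* Repeat the argument with Proposition 2(ii), $\beta_i=K^{-n_i}$ and $h_i=\sqrt{n_i}(\mu_i-\mu_0)$. The data laws now coincide. For $i\in A$, we have $\mathbb Eh_i\ge c\beta_i$ and $\operatorname{Var}h_i\le n_iK^{-n_i}\le1$. This proves Theorem 2. ∎

### A.4 Proof of Theorem 3

**Proof of (i).** The lower bound is (A.10). For the upper bound, put $D_i=\prod_{l=1}^rP(X_{i1}>c_l)\ge\eta^r$. From a block of $r+1$ observations of one group, indexed by $0,\dots,r$, form
$$\prod_{l=1}^r\mathbb 1\{X_l>c_l\}\quad\text{and}\quad\int_0^1\mathbb 1\{X_0>t\}\prod_{l:\,c_l\le t}\mathbb 1\{T_l>c_l,\,C_l\ge c_l\}\prod_{l:\,c_l>t}\mathbb 1\{X_l>c_l\}\,dt.$$
The event $\{T_l>c_l,\,C_l\ge c_l\}$ is observable: it means that $X_l>c_l$ or $(X_l,\delta_l)=(c_l,0)$. Both statistics lie in $[0,1]$. Since $G_i(t)=\prod_{c_l\le t}G_i(c_l)/G_{i-}(c_l)$, their means are $D_i$ and $D_i\mu_i$.

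Average them over $\lfloor m/(2r+2)\rfloor$ disjoint blocks. This gives unbiased estimators $\hat D_i$ and $\hat U_i$ with variances at most $C/m$. The unused observations provide an independent copy.

In $\mathbf H$, replace each $\mathbf P_{a_j}$ by the matrix of all pairwise differences. The resulting matrix has at most $a^2$ rows $\mathbf h$. Each has a support $A_{\mathbf h}$ of size $2^fb$ and satisfies $\sum_i|h_i|=2^f$. Each support meets at most $2^fa$ of the supports. Moreover,
$$\sum_{\mathbf h}(\mathbf h'\boldsymbol\mu)^2=\frac a{mb}\,\Delta(\boldsymbol\mu)^2.$$

Define
$$Z_{\mathbf h}=\sum_{i\in A_{\mathbf h}}h_i\hat U_i\prod_{i'\in A_{\mathbf h}\setminus\{i\}}\hat D_{i'}.$$
By independence of the groups, $\mathbb EZ_{\mathbf h}=(\mathbf h'\boldsymbol\mu)\prod_{i\in A_{\mathbf h}}D_i$. Hence the mean $\boldsymbol\zeta$ of $(Z_{\mathbf h})_{\mathbf h}$ vanishes under $\mathcal H_0$, and in general
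$$\|\boldsymbol\zeta\|^2\ge\eta^{2^{f+1}rb}\,\frac a{mb}\,\Delta(\boldsymbol\mu)^2.$$

The partial derivatives of $Z_{\mathbf h}$ with respect to the $\hat U_i$ and $\hat D_i$ are bounded by $2^f$. The Efron–Stein inequality thus gives $\operatorname{Var}Z_{\mathbf h}\le Cb/m$. Components with disjoint supports are independent, so $\|\boldsymbol\Gamma\|_F\le Cb\,a^{3/2}/m$. Lemma 4 and $d\ge2^{-f}a$ now yield
$$\Delta^*\le Cb\,\eta^{-2^frb}a^{1/4}\le C^{\,b}d^{1/4}.\qquad∎$$

For (ii), we show that the number of trials in a binomial mixture can be concealed.

**Lemma 5.** *Let $\varrho>0$ and $I=[\bar p-4\varrho,\bar p+4\varrho]\subset(0,1)$. For integers $j<j'\le(1+\varrho)j$, some mixture of the laws $\mathrm{Bin}(j,p)$, $p\in I$, is within $Ce^{-cj}$ of $\mathrm{Bin}(j',\bar p)$ in total variation. The constants depend only on $I$.*

*Proof.* Let $V\sim\mathrm{Bin}(j',\bar p)$. By Hoeffding's inequality, $P(|V/j-\bar p|>2\varrho)\le2e^{-cj}$. This also bounds $P(V>j)$.

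By the beta integral, $P(V=l)$ is, as a function of $l\in\{0,\dots,j\}$, proportional to
$$\int_0^1\binom jl\bar p^{\,l}\big((1-\bar p)u\big)^{j-l}(1-u)^{j'-j-1}\,du.$$
Hence the law of $V$ given $V\le j$ is a mixture of laws $\mathrm{Bin}(j,p)$.

For large $j$ and $p\notin I$, a $\mathrm{Bin}(j,p)$ variable divided by $j$ differs from $\bar p$ by more than $2\varrho$ with probability at least $1/2$. The mixing measure therefore has mass at most $Ce^{-cj}$ outside $I$. Move this mass to $\bar p$. Bounded $j$ are covered by enlarging $C$. ∎

**Proof of (ii).** Choose $\eta<\vartheta_0<\vartheta_1<1$. In a group of type $s\in\{0,1\}$, let $T=1$ with probability $\vartheta_s$, and $T=(1+c_1)/2$ otherwise. Let $C=1$ with probability $x\in[\eta/\vartheta_0,1]$, and $C=c_1$ otherwise. These laws belong to $\mathcal X_{\eta,r}$. The RMST depends only on the type and is larger for type $1$.

Let $\pi$ be uniform on $m+1$ distinct admissible values of $x$. Lagrange interpolation gives a signed measure $\sigma$ on these values with $\int\psi\,d\sigma=\psi(0)$ for all polynomials of degree at most $m$. For $u$ near $1$, the measure $u\pi+(1-u)\sigma$ is a prior for $x$. Under it, the number of uncensored observations has law
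$$u\int\mathrm{Bin}(m,x)\,d\pi(x)+(1-u)\delta_0.$$
Call a group *visible* if this number is positive. By varying $u$, we can give visibility any probability in some interval $I$ as in Lemma 5. The law of the sample in a visible group depends only on its type, and not on $u$. All invisible groups have the same sample.

Now consider the $b$ groups belonging to one of the $a$ level combinations. Assign type $1$ to $j_1$ uniformly chosen groups and type $0$ to the others. Draw one visibility probability for each type, independently, and then draw the $x$ independently across groups. Given the numbers of visible groups of the two types, the data have a law that depends neither on $j_1$ nor on these probabilities.

We compare $j_1=\lfloor b/2\rfloor$ with $j_1=\lfloor b/2\rfloor+\lfloor\varrho b/8\rfloor$, for large $b$. Apply Lemma 5 to each type, using $\bar p$ in the version where that type is more frequent and the mixture in the other. The two data laws are then within $Ce^{-cb}$. The average RMST of the $b$ groups is nonrandom in both versions, and the two averages differ by at least a constant $c>0$.

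For the null prior, use the first version independently for all $a$ level combinations. For the other prior, use the second version wherever the sign vector underlying (1) is positive. Then $\mathbf H\boldsymbol\mu=\mathbf 0$ under the first prior, and $\Delta(\boldsymbol\mu)\ge c\sqrt n$ under the second. The data laws are within $Cae^{-cb}$. Since $a\ge2$, this is at most $\varepsilon_0$ once $b$ exceeds a sufficiently large multiple of $\log a$. ∎

### A.5 Proof of Corollary 1

For (i), apply the test of Theorem 1 to each $\mathbf H_\ell$ with $\alpha/L$ in place of $\alpha$, and use the union bound for both kinds of error. For (ii), the decision on $\mathcal H_{0,\ell}$ is a test of level $\alpha$ whenever all RMSTs are equal. The last statement of Theorem 1 applies to it. ∎
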